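# A Birkhoff Contraction Theorem for Wasserstein Proximal Recursions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wasserstein proximal (JKO) recursion replaces the linear Fokker–Planck flow by a nonlinear map. Caluya and Halder evaluate a regularized version of this map by an inner iteration that contracts in the Thompson metric. We ask whether the proximal map itself contracts the cone of measures, with no regularization. For a semiconvex potential on a bounded convex state space, we prove that it does. Every step is a strict contraction in Hilbert's projective metric, in total variation, and in every Csiszár divergence. Any two solutions approach each other at an exponential rate that depends on neither the dimension nor the step-size. The proof uses Wang's dimension-free Harnack inequality, which we establish for the recursion with the optimal constant at every step, and a convexity property that also yields Hölder's inequality for the proximal map. As consequences, proximal filters forget their priors and the errors of inexact steps stay bounded for all time.

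## I. Introduction

Consider the Itô stochastic differential equation
$$\mathrm dx=-\nabla\psi(x)\,\mathrm dt+\sqrt{2\beta^{-1}}\,\mathrm dw,$$
reflected at the boundary of a convex set $\Omega\subset\mathbb R^n$. Its probability density function (PDF) solves the Fokker–Planck–Kolmogorov (FPK) equation
$$\partial_t\rho=\nabla\cdot(\rho\nabla\psi)+\beta^{-1}\Delta\rho \tag{1}$$
with no-flux boundary condition. As $h\downarrow0$, this flow is the limit [2], [3] of the recursion $\varrho_k=P\varrho_{k-1}$, where
$$P\mu:=\operatorname*{arg\,min}_{\varrho}\ \tfrac12W^2(\mu,\varrho)+h\int_\Omega(\psi+\beta^{-1}\log\varrho)\,\varrho\,\mathrm dx. \tag{2}$$
Here $W$ is the 2-Wasserstein metric and $\varrho$ ranges over the PDFs on $\Omega$.

Caluya and Halder [1] turned (2) into an algorithm for density propagation. After an entropic regularization of strength $\epsilon$, they compute each step by iterating an order-preserving homogeneous map of a cone. This *inner* iteration contracts in the Thompson metric with ratio $1/(1+\beta\epsilon/h)$, which tends to one as $\epsilon\downarrow0$. In this paper, we ask whether the *outer* recursion contracts in the same geometry when $\epsilon=0$, and whether its rate suffers from the curse of dimensionality.

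The question matters in both applications that motivate [1]. In uncertainty propagation, every step is computed inexactly, and old errors should fade. In nonlinear filtering, measurements keep the PDF away from equilibrium, and a wrong prior should be forgotten. Both require an estimate between two arbitrary solutions. Since $P$ is nonlinear, convergence to equilibrium does not provide one.

For linear maps the answer is classical. A positive linear map whose image has finite projective diameter contracts Hilbert's metric [4]. If it preserves mass, it also contracts total variation [5] and all Csiszár divergences [6]. Order preservation and homogeneity cannot replace linearity here. The version of (2) on two fixed points has both properties and an image of finite diameter, yet it is the identity on an open set (Section IV-C).

Our main result, Theorem 7, recovers these conclusions for (2). For instance, if $\psi$ is convex, $\Omega$ has diameter $D$, and $h\le\beta D^2$, then
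$$\mathsf d(P^k\mu,P^k\nu)\le2\exp\Big(-\frac{kh}{750\,\beta D^2}\Big)\,\mathsf d(\mu,\nu)$$
for all probability measures $\mu,\nu$ in every dimension. Here $\mathsf d$ is Hilbert's metric or any Csiszár divergence. Nonconvex potentials are covered as well. On the way, we prove that $P$ satisfies two inequalities usually associated with linear semigroups: Hölder's inequality (Theorem 3) and the Harnack inequality of Wang [9] (Theorem 4).

The closest earlier result is the $L^1$ principle of Jacobs, Kim and Tong [8], which gives order preservation and nonexpansiveness in total variation, that is, ratio one. Contractivity in $W$ was recently proved for energies that are convex along generalized geodesics [12]. The distance to *equilibrium* is known to decay in a Lipschitz norm for strongly convex $\psi$ [10], and in relative entropy under a logarithmic Sobolev inequality (see [11] and its references). Lee [13] and Coudreuse [14] proved Harnack inequalities of Li–Yau type for the recursion on the torus, with dimension-dependent constants. To our knowledge, strict contraction between arbitrary solutions in the distances above is new, as are Theorems 3 and 4.

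Section II describes $P$ through potentials. Section III contains the main results. Section IV gives applications and limitations. Section V treats the whole space and the entropic regularization, and Section VI concludes.

*1) Notations:* Unless stated otherwise, $\Omega$ is compact and convex with nonempty interior, $\psi$ is Lipschitz on $\Omega$, and for some $\lambda\in\mathbb R$,
$$\psi-\tfrac\lambda2|\cdot|^2\ \text{is convex},\qquad 1+h\lambda\ge0. \tag{3}$$
We fix any $D\ge\operatorname{diam}\Omega$ with $\beta D^2\ge h$, and set
$$\tau:=\frac h\beta,\qquad \kappa:=\frac{\beta D^2}{h}\ge1,\qquad \Lambda:=\beta D^2\max\{-\lambda,0\}\le\kappa.$$
The Gibbs probability measure on $\Omega$ is $m=e^{-V}\mathrm dx$, where $V=\beta\psi+\text{const}$. Let $\mathcal K$ be the cone of nonzero finite nonnegative measures on $\Omega$, with the weak topology. We extend $P$ by $P(a\mu):=aP\mu$ for $a\ge0$. Bold letters denote vectors in $\mathbb R^N$ and $N\times N$ matrices, and $\operatorname{osc}:=\max-\min$.

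*2) Preliminaries:*

**Definition 1 (Hilbert metric).** For $\mu,\nu\in\mathcal K$,
$$d_{\rm H}(\mu,\nu):=\inf\{\log(a'/a):\ a,a'>0,\ a\mu\le\nu\le a'\mu\}.$$

On probability measures, the Thompson metric satisfies $d_{\rm T}\le d_{\rm H}\le2d_{\rm T}$.

**Definition 2 (Csiszár divergence).** For convex $\Phi:(0,\infty)\to\mathbb R$ with $\Phi(1)=0$ and probability measures $\mu,\nu$, let $D_\Phi(\mu\|\nu):=\int\Phi(\mathrm d\mu/\mathrm d\nu)\,\mathrm d\nu$, with the usual conventions for singular parts.

Put $E_a(\mu\|\nu):=(\mu-a\nu)_+(\Omega)$, so that $d_{\rm TV}=E_1$. Taylor's formula for $\Phi$ at $1$ gives
$$D_\Phi(\mu\|\nu)=\int_{(1,\infty)}\!E_a(\mu\|\nu)\,\Phi''(\mathrm da)+\int_{(0,1]}\!aE_{1/a}(\nu\|\mu)\,\Phi''(\mathrm da). \tag{4}$$
For probability vectors, the Kullback–Leibler divergence satisfies
$$D_{\rm KL}(\boldsymbol q\|\boldsymbol\mu)=\sup_{\boldsymbol g}\big\{\langle\boldsymbol q,\boldsymbol g\rangle-\log\langle\boldsymbol\mu,e^{\boldsymbol g}\rangle\big\}. \tag{5}$$

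**Definition 3 (Dobrushin coefficient).** For a stochastic matrix $\boldsymbol M$, $\operatorname{dob}\boldsymbol M$ is the largest total variation distance between two of its rows.

It is the best constant $\eta$ in $\operatorname{osc}(\boldsymbol{Mg})\le\eta\operatorname{osc}\boldsymbol g$, and also in $\|\boldsymbol M^\top\boldsymbol q\|_1\le\eta\|\boldsymbol q\|_1$ for vectors $\boldsymbol q$ of zero sum.

We use two classical results.

- *Prékopa–Leindler inequality* [15]. Let $\theta\in(0,1)$. If nonnegative measurable functions satisfy $f_3((1-\theta)y+\theta y')\ge f_1(y)^{1-\theta}f_2(y')^\theta$ for all $y,y'$, then $\int f_3\ge(\int f_1)^{1-\theta}(\int f_2)^\theta$. In particular, marginals of log-concave functions are log-concave (Prékopa's theorem).
- *Alexandrov's theorem and the area formula* [3, Sec. 5.5]. A convex $\varphi:\mathbb R^n\to\mathbb R$ is twice differentiable on a Borel set $\Sigma$ of full measure. Let $X=(1-\theta)\nabla\varphi+\theta\,\mathrm{id}$ with $\theta\in[0,1]$. Then $\int_{X(E)}\chi\le\int_E\chi(X)\det\nabla X$ for Borel $E\subset\Sigma$ and $\chi\ge0$. Equality holds for $\theta>0$, when $X$ is injective.

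## II. The Proximal Operator on the Cone

### A. Potentials

Let $c(x,y):=|x-y|^2/(2\tau)$ and $u^c(x):=\min_{y\in\Omega}\{u(y)+c(x,y)\}$. Let $\mathcal U$ be the set of functions $u:\Omega\to\mathbb R$ such that every $y\in\Omega$ minimizes $u+c(x,\cdot)$ for some $x\in\Omega$.

Each $u\in\mathcal U$ is $(D/\tau)$-Lipschitz and has $\operatorname{osc}u\le\kappa/2$. For almost every $y$, the point $x$ is unique and equals $T_u(y):=y+\tau\nabla u(y)$. Define
$$\mathcal Mu:=(T_u)_\#(e^um).$$
The next lemma collects the optimality condition for (2) and the comparison principle of [8]. A proof is included in the Appendix.

**Lemma 1.**

*(i) The map $\mathcal M$ is a homeomorphism from $\mathcal U$, with the uniform norm, onto $\mathcal K$, and $P(\mathcal Mu)=e^um$.*

*(ii) Let $u\in\mathcal U$, let $v$ be continuous, and put $\mathcal A:=\{u>v\}$ and $\mathcal B:=\{u^c>v^c\}$. Then $\int_{\mathcal A}e^u\,\mathrm dm\le\mathcal Mu(\mathcal B)$. For $x\in\mathcal B$, every minimizer of $v+c(x,\cdot)$ lies in $\mathcal A$.*

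*(iii) If $\mu\le\nu$, then $P\mu\le P\nu$.*

### B. Weighted Point Clouds

Fix distinct points $x_1,\dots,x_N\in\Omega$, and identify measures on them with vectors. As in [16], [17], for $\boldsymbol b\in\mathbb R^N$ define
$$u_{\boldsymbol b}(y):=\max_i\{b_i-c(x_i,y)\},\qquad \mu_i(\boldsymbol b):=\int_{C_i}e^{u_{\boldsymbol b}}\,\mathrm dm.$$
The Laguerre cell $C_i=C_i(\boldsymbol b)\subset\Omega$ is the set where the index $i$ attains the maximum. Then $u_{\boldsymbol b}\in\mathcal U$ and $\mathcal Mu_{\boldsymbol b}=\boldsymbol\mu(\boldsymbol b)$.

Let $\mathcal O$ be the open set where all $\mu_i(\boldsymbol b)>0$. On $\mathcal O$, the hyperplanes defining a given cell are distinct and meet the interior of $\Omega$. For Lipschitz $g$, the function $\boldsymbol b\mapsto\int_{C_i}g\,\mathrm dy$ is $C^1$ there [18], and its derivative in the direction $\boldsymbol w$ is
$$(\boldsymbol L[g]\boldsymbol w)_i:=\sum_{j\ne i}\ell_{ij}(w_i-w_j),\qquad \ell_{ij}:=\frac{\tau}{|x_i-x_j|}\int_{C_i\cap C_j}g\,\mathrm d\mathcal H^{n-1}. \tag{6}$$
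Write $\boldsymbol L:=\boldsymbol L[e^{u_{\boldsymbol b}-V}]$ and
$$\boldsymbol K:=(\operatorname{diag}\boldsymbol\mu+\boldsymbol L)^{-1}\operatorname{diag}\boldsymbol\mu.$$

**Lemma 2.**

*(i) Each $\mu_i$ is log-concave on $\mathbb R^N$.*

*(ii) The map $\boldsymbol\mu:\mathcal O\to\mathbb R^N_{>0}$ is a $C^1$ diffeomorphism, and the Jacobian of $\log\boldsymbol\mu$ is $\boldsymbol K^{-1}$. The matrix $\boldsymbol K$ is stochastic and reversible with respect to $\boldsymbol\mu$.*

Part (i) follows the argument used for market shares by Caplin and Nalebuff [19].

*Proof.* (i) The differences $c(x_i,y)-c(x_j,y)$ are affine in $y$, so $\{(\boldsymbol b,y):y\in C_i(\boldsymbol b)\}$ is convex. On this set, the exponent $b_i-c(x_i,y)-V(y)$ is concave by (3). Apply Prékopa's theorem.

(ii) The function $Z(\boldsymbol b):=\int e^{u_{\boldsymbol b}}\mathrm dm$ has gradient $\boldsymbol\mu(\boldsymbol b)$ and satisfies $Z\ge e^{\max\boldsymbol b-\kappa/2}$. For $\boldsymbol q>0$, the function $Z-\langle\boldsymbol q,\cdot\rangle$ is therefore coercive, and its minimizer solves $\boldsymbol\mu(\boldsymbol b)=\boldsymbol q$. The solution is unique because $\mathcal M$ is injective and $b_i=u_{\boldsymbol b}^c(x_i)$ on $\mathcal O$.

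By (6), the Jacobian of $\boldsymbol\mu$ is $\operatorname{diag}\boldsymbol\mu+\boldsymbol L$. It is symmetric and strictly diagonally dominant with nonpositive off-diagonal entries, so its inverse is nonnegative. Finally, $\boldsymbol K\boldsymbol 1=\boldsymbol 1$ and $(\operatorname{diag}\boldsymbol\mu)\boldsymbol K$ is symmetric. ∎

To approximate general measures, we use a *quantizer* of mesh $\delta$,
$$R\mu:=\sum_i\mu(\Omega_i)\,\delta_{x_i}.$$
Here $\{\Omega_i\}$ is a Borel partition of $\Omega$ with $x_i\in\Omega_i$, $m(\Omega_i)>0$ and $\operatorname{diam}\Omega_i\le\delta$. The Voronoi cells of a $\delta/2$-net will do. The positive vectors
$$\boldsymbol\mu_\delta:=(R\mu+\delta Rm)/(1+\delta) \tag{7}$$
converge weakly to $\mu$ as $\delta\downarrow0$.

## III. Main Results

### A. Hölder Inequality

The geometric mean of two measures is defined through their densities with respect to any dominating measure.

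**Theorem 3.** *For $\mu,\nu\in\mathcal K$, $t\in(0,1)$ and $k\in\mathbb N$,*
$$P^k(\mu^{1-t}\nu^t)\le(P^k\mu)^{1-t}(P^k\nu)^t. \tag{8}$$

*Proof.* By Lemma 1(iii), it suffices to take $k=1$. First let $\mu=\boldsymbol\mu(\boldsymbol b_0)$ and $\nu=\boldsymbol\mu(\boldsymbol b_1)$ be positive vectors on one cloud, and put $\boldsymbol b_t:=(1-t)\boldsymbol b_0+t\boldsymbol b_1$. Lemma 2(i) gives $\mu^{1-t}\nu^t\le\boldsymbol\mu(\boldsymbol b_t)$. Since $u_{\boldsymbol b}$ is convex in $\boldsymbol b$,
$$P(\mu^{1-t}\nu^t)\le e^{u_{\boldsymbol b_t}}m\le e^{(1-t)u_{\boldsymbol b_0}+tu_{\boldsymbol b_1}}m.$$
In general, the ordinary Hölder inequality gives $R(\mu^{1-t}\nu^t)\le(1+\delta)\boldsymbol\mu_\delta^{1-t}\boldsymbol\nu_\delta^t$. Apply $P$ and the first case, and let $\delta\downarrow0$ using Lemma 1(i). ∎

### B. Harnack Inequality

For bounded Borel $f\ge0$, let $Qf$ be the continuous density of $P(fm)$ with respect to $m$. Define $z_1:=1$, and let $z_k\in(0,1]$ solve
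$$z_k+h\lambda=(1-z_k)^2(z_{k-1}+h\lambda),\qquad k\ge2. \tag{9}$$
Inductively, $z_{k-1}+h\lambda\ge0$. The left side minus the right side is then increasing in $z_k\in[0,1]$, negative at $0$ and nonnegative at $1$. So $z_k$ is well defined.

**Theorem 4.** *For $p>1$, $k\in\mathbb N$, bounded Borel $f\ge0$, and $y,y'\in\Omega$,*
$$\big(Q^kf(y)\big)^p\le Q^k(f^p)(y')\,\exp\Big(\frac{p}{p-1}\,\frac{z_k|y-y'|^2}{2\tau}\Big). \tag{10}$$

The proof builds a supersolution by inf-convolution. Its main ingredient is the concavity of the log-Jacobian along straight lines, as in McCann's displacement convexity [20].

*Proof.* We may assume that $f$ is not zero almost everywhere, and we argue by induction on $k$. Put $F:=Q^{k-1}f$, $G:=Q^{k-1}(f^p)$, $e^u:=QF$, $e^v:=QG$, and
$$z:=z_k,\qquad s:=\frac{(p-1)\tau}{pz},\qquad \sigma:=s+\frac\tau p=\tau+s(1-z)\ge\tau.$$
Let $H_tv(x):=\min_{y\in\Omega}\{v(y)+|x-y|^2/(2t)\}$. Then (10) says that $u\le w:=p^{-1}H_sv$.

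*Step 1: Rays.* The function $\varphi:=\frac12|\cdot|^2-\sigma H_\sigma v$ is a maximum of affine functions on $\mathbb R^n$. Let $\Sigma\subset\Omega$ be a Borel set of full measure on which it is twice differentiable. For $x\in\Sigma$, the unique minimizer in $H_\sigma v(x)$ is $\nabla\varphi(x)$. Set
$$\xi:=\frac{x-\nabla\varphi(x)}{\sigma},\qquad X_t(x):=\nabla\varphi(x)+t\xi\in\Omega,\qquad0\le t\le\sigma.$$
For $0<t\le\sigma$ and every $y$,
$$\frac{|x-y|^2}{2\sigma}\le\frac{|X_t-y|^2}{2t}+\frac{(\sigma-t)|\xi|^2}{2},$$
with equality at $y=X_0$. Consequently, $X_0$ is the unique minimizer in $H_tv(X_t)$, and
$$H_tv(X_t)=v(X_0)+t|\xi|^2/2. \tag{11}$$
Furthermore, $X_s(x)$ minimizes $w+c(x,\cdot)$. Indeed,
$$p\big(w(y)+c(x,y)\big)=H_sv(y)+\frac{|x-y|^2}{2(\sigma-s)}\ge H_\sigma v(x),$$
and (11) gives equality at $y=X_s$.

*Step 2: Jacobians.* Let $J_t:=e^{V(x)-V(X_t)}\det\nabla X_t$. Then $J_\sigma=1$, and $J_t>0$ for $t>0$. Let $E\subset\Sigma$ be Borel. By the uniqueness in Step 1 with $t=\tau$, almost every $y$ with $T_v(y)\in X_\tau(E)$ belongs to $X_0(E)$. Since $\mathcal Mv=Gm$, the area formula yields
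$$\int_EG(X_\tau)J_\tau\,\mathrm dm=\mathcal Mv(X_\tau(E))\le\int_{X_0(E)}e^v\,\mathrm dm\le\int_Ee^{v(X_0)}J_0\,\mathrm dm.$$
As $E$ is arbitrary,
$$G(X_\tau)\le e^{v(X_0)}J_0/J_\tau\quad\text{almost everywhere.} \tag{12}$$
By (3) and the concavity of $\log\det$, the function $t\mapsto\log J_t+\beta\lambda t^2|\xi|^2/2$ is concave. Its mean slope on $[s,\sigma]$ is thus at most its mean slope on $[0,\tau]$. Using $\sigma-s=\tau/p$ and $\sigma+s-\tau=s(2-z)$, we get
$$J_0/J_\tau\le J_s^{\,p}\exp\big(-h\lambda(2-z)\,s|\xi|^2/2\big). \tag{13}$$
This also holds when $J_0=0$.

*Step 3: The induction hypothesis.* We claim that
$$F(x)^p\le G(X_\tau)\exp\big([1+h\lambda(2-z)]\,s|\xi|^2/2\big). \tag{14}$$
For $k=1$, we have $z=1$, $X_\tau=x$ and $G=F^p$, so (14) follows from (3).

For $k\ge2$, apply (10) for $k-1$ at the points $x$ and $X_\tau$, whose distance is $s(1-z)|\xi|$. The resulting exponent is $z_{k-1}(1-z)^2z^{-1}s|\xi|^2/2$. By (9), $z_{k-1}(1-z)^2=z[1+h\lambda(2-z)]$, which proves (14).

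Combining (11)–(14) gives $F\le e^{w(X_s)}J_s$ almost everywhere.

*Step 4: Comparison.* Let $\mathcal A:=\{u>w\}$ and $\mathcal B:=\{u^c>w^c\}$. By Step 1 and Lemma 1(ii), $X_s$ maps $\mathcal B\cap\Sigma$ into $\mathcal A$, and
$$\int_{\mathcal A}e^u\,\mathrm dm\le\int_{\mathcal B}F\,\mathrm dm\le\int_{X_s(\mathcal B\cap\Sigma)}e^w\,\mathrm dm\le\int_{\mathcal A}e^w\,\mathrm dm.$$
Hence $m(\mathcal A)=0$. Since $\mathcal A$ is relatively open, it is empty. ∎

**Remark 1.** If $1+h\lambda>0$, then (9) is the backward Euler scheme for $\dot\varsigma=-\lambda\varsigma+1/(\beta\varsigma)$, $\varsigma(0)=0$, in the variable $\varsigma_k^2=\tau/(z_k+h\lambda)$. Thus $z_k/\tau\to\beta\lambda/(e^{2\lambda t}-1)$ as $h\downarrow0$ with $kh\to t$, which is Wang's constant [9]. Section V-A shows that $z_k$ is optimal for each $k$. A recursion of the same type governs the Hessian bounds in [13], [14].

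In the rest of Section III, we replace $\lambda$ by $\min\{\lambda,0\}$. This preserves (3) and $\Lambda$. Theorem 4 implies a gradient bound in the spirit of Hamilton's [24], with no assumption on the initial condition.

**Corollary 5.** *Let $\mu$ be a probability measure and write $P^k\mu=e^{u_k}m$. Then*
$$\operatorname{Lip}(u_k)\le(56\kappa/k+6\Lambda)/D.$$

*Proof.* The case $k=1$ holds because $u_1\in\mathcal U$.

The numbers $\zeta_j:=z_j+h\lambda\in[0,z_j]$ satisfy $\zeta_j\le(1-\zeta_j)\zeta_{j-1}$, so $\zeta_j\le1/j$. Hence $e_j:=\kappa z_j\le\kappa/j+\Lambda$.

Let $M_j:=\max u_j$ and $d:=|y-y'|/D\le1$. Apply (10) with $j$ steps to $f=e^{u_j}$. Since $f^p\le e^{(p-1)M_j}f$, order preservation and homogeneity give
$$p\,u_{2j}(y)\le(p-1)M_j+u_{2j}(y')+\frac{p}{p-1}\,\frac{e_jd^2}{2}. \tag{15}$$
Each $u_j$ vanishes somewhere, since $\int e^{u_j}\mathrm dm=1$. We use (15) three times.

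- With $p=4/3$ and $u_{2j}(y')=0$, we get $M_{2j}\le M_j/4+3e_j/2$. Since $M_1\le\kappa/2$, induction gives $M_j\le6\kappa/j+2\Lambda$ whenever $j$ is a power of two.
- With $p=2$ and $u_{2j}(y)=0$, we get $u_{2j}\ge-M_j-e_j$.
- With $p=1+d$, we get $u_{2j}(y)-u_{2j}(y')\le d\,(M_j-u_{2j}(y)+e_j)\le2d\,(M_j+e_j)$.

Thus $D\operatorname{Lip}(u_{2j})\le14\kappa/j+6\Lambda$ for powers of two $j$. For $k\ge2$, choose such a $j$ in $(k/4,k/2]$ and start from $P^{k-2j}\mu$. ∎

### C. The Linearized Step

We next show that $\boldsymbol K$ mixes at a rate that does not depend on the number, the spacing or the weights of the points.

Call $\boldsymbol b\in\mathcal O$ *$A$-local* if $\boldsymbol\mu(\boldsymbol b)$ is a probability vector and $|y-x_i|\le A\tau/D$ for all $i$ and all $y\in C_i$. Then $u_{\boldsymbol b}$ is $(A/D)$-Lipschitz, so $\operatorname{osc}u_{\boldsymbol b}\le A$ and $|u_{\boldsymbol b}|\le A$. Every $\boldsymbol b\in\mathcal O$ of total mass one is $\kappa$-local.

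**Proposition 6.** *Let $\boldsymbol b$ be $A$-local, and put $B:=2A+\Lambda/2$ and $\gamma:=e^{-B-1/2}/\kappa$.*

*(i) For every probability vector $\boldsymbol q$ and $\theta\in(0,1]$,*
$$D_{\rm KL}(\boldsymbol K^\top\boldsymbol q\|\boldsymbol\mu)\le(1-\theta)D_{\rm KL}(\boldsymbol q\|\boldsymbol\mu)+\theta B+\theta^2\kappa/2.$$

*(ii) For every $\boldsymbol w$, $\langle\boldsymbol w,\boldsymbol{Lw}\rangle\ge\gamma\operatorname{Var}_{\boldsymbol\mu}\boldsymbol w$. Hence $\boldsymbol K$ has norm at most $(1+\gamma)^{-1}$ on the mean-zero subspace of $L^2(\boldsymbol\mu)$.*

*(iii) $\operatorname{dob}\boldsymbol K\le1-\exp(-e^{6\kappa})$.*

The use of the Prékopa–Leindler inequality in (i) follows Bobkov and Ledoux [21]. Part (ii) adapts an argument of Delalande and Mérigot [22], [23]. Part (iii) uses Moser's device of taking the logarithm of a supersolution.

*Proof.* (i) By continuity, assume $\theta<1$. Given $\boldsymbol g$, let $\boldsymbol w:=\boldsymbol{Kg}$. By Lemma 2, the concave function $\log\mu_i$ has derivative $g_i$ in the direction $\boldsymbol w$. So $\mu_i(\boldsymbol b+\boldsymbol w)\le\mu_ie^{g_i}$, and summing over $i$ gives
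$$\int e^{u_{\boldsymbol b+\boldsymbol w}}\,\mathrm dm\le\langle\boldsymbol\mu,e^{\boldsymbol g}\rangle. \tag{16}$$
Let $y\in C_i(\boldsymbol b)$, $y'\in\Omega$ and $y_\theta:=(1-\theta)y+\theta y'$. Locality gives $c(x_i,y_\theta)\le c(x_i,y)+\theta A+\theta^2\kappa/2$. Since $u_{\boldsymbol b}\ge-A$,
$$u_{\boldsymbol b+\boldsymbol w}(y_\theta)\ge(1-\theta)u_{\boldsymbol b}(y)+w_i-2\theta A-\theta^2\kappa/2.$$
Also, $V(y_\theta)\le(1-\theta)V(y)+\theta V(y')+\theta\Lambda/2$. Apply the Prékopa–Leindler inequality with $f_1=e^{u_{\boldsymbol b}-V+w_i/(1-\theta)}$ on $C_i$ and $f_2=e^{-V}$, both extended by zero outside $\Omega$. This yields
$$\int e^{u_{\boldsymbol b+\boldsymbol w}}\,\mathrm dm\ge e^{-\theta B-\theta^2\kappa/2}\,\langle\boldsymbol\mu,e^{\boldsymbol w/(1-\theta)}\rangle^{1-\theta}. \tag{17}$$
Using (5) for $\boldsymbol w/(1-\theta)$, then (17) and (16), we obtain
$$\langle\boldsymbol K^\top\boldsymbol q,\boldsymbol g\rangle=\langle\boldsymbol q,\boldsymbol w\rangle\le(1-\theta)D_{\rm KL}(\boldsymbol q\|\boldsymbol\mu)+\theta B+\theta^2\kappa/2+\log\langle\boldsymbol\mu,e^{\boldsymbol g}\rangle.$$
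A second use of (5) proves (i).

(ii) Place the origin in $\Omega$ and let
$$\omega_{\boldsymbol b}(y):=\exp\Big(-\frac{u_{\boldsymbol b}(y)}\kappa-V(y)-\frac{(1+\Lambda)|y|^2}{2D^2}\Big).$$
The function $u_{\boldsymbol b}(y)/\kappa+|y|^2/(2D^2)$ is a maximum of affine functions of $(\boldsymbol b,y)$, and $V+\Lambda|y|^2/(2D^2)$ is convex. By Prékopa's theorem, $Y(\boldsymbol b):=\int_\Omega\omega_{\boldsymbol b}\,\mathrm dy$ is log-concave.

Put $\nu_i:=\int_{C_i}\omega_{\boldsymbol b}\,\mathrm dy$. Then $\nabla Y=-\boldsymbol\nu/\kappa$, and (6) gives $\nabla^2Y=\kappa^{-2}\operatorname{diag}\boldsymbol\nu-\kappa^{-1}\boldsymbol L[\omega_{\boldsymbol b}]$. The inequality $Y\nabla^2Y\preceq\nabla Y\nabla Y^\top$ therefore reads
$$\min_a\sum_i\nu_i(w_i-a)^2\le\kappa\,\langle\boldsymbol w,\boldsymbol L[\omega_{\boldsymbol b}]\boldsymbol w\rangle.$$
The logarithm of $\omega_{\boldsymbol b}/e^{u_{\boldsymbol b}-V}$ has oscillation at most $2A+(1+\Lambda)/2=B+1/2$. Changing the weight on both sides proves the first claim. The second follows from $\boldsymbol K=(\boldsymbol I+(\operatorname{diag}\boldsymbol\mu)^{-1}\boldsymbol L)^{-1}$.

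(iii) Take $A=\kappa$, so that $B\le5\kappa/2$. By (i) with $\theta=1$, every row of $\boldsymbol K$ has divergence at most $3\kappa$ from $\boldsymbol\mu$.

Let $\boldsymbol g\in(0,1)^N$ and $\boldsymbol w:=\boldsymbol{Kg}$. Replacing $\boldsymbol g$ by $\boldsymbol 1-\boldsymbol g$ if needed, assume $\boldsymbol\mu(\boldsymbol w\ge1/2)\ge1/2$. It suffices to show that $\boldsymbol v:=\log\boldsymbol w$ has minimum $a\ge-e^{6\kappa}$.

Since $(\boldsymbol{Lw})_i=\mu_i(g_i-w_i)\ge-\mu_iw_i$,
$$\sum_{j\ne i}\ell_{ij}(e^{v_j-v_i}-1)\le\mu_i. \tag{18}$$
Summing over $i$ and using $2\cosh t-2\ge t^2$, we get $\langle\boldsymbol v,\boldsymbol{Lv}\rangle\le1$. By (ii), $\operatorname{Var}_{\boldsymbol\mu}\boldsymbol v\le1/\gamma$.

Using $e^t-1\ge t$ in (18) instead gives $\boldsymbol{Lv}\ge-\boldsymbol\mu$, and hence $\boldsymbol{Kv}\le\boldsymbol v+\boldsymbol 1$. Choose $i$ with $v_i=a$. By Markov's inequality, row $i$ of $\boldsymbol K$ gives mass at least $1/2$ to $E:=\{\boldsymbol v\le a+2\}$. The bound on its divergence forces $\frac12\log(1/\boldsymbol\mu(E))\le3\kappa+\log2$, that is, $\boldsymbol\mu(E)\ge e^{-6\kappa}/4$.

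Chebyshev's inequality, applied on $E$ and on $\{\boldsymbol v\ge-\log2\}$, now gives
$$-a\le2+\log2+4e^{3\kappa}\gamma^{-1/2}\le3+4\sqrt\kappa\,e^{(17\kappa+1)/4}\le e^{6\kappa},$$
where the last step uses $\kappa\ge1$. ∎

### D. Contraction

Let $\eta_k$ be the smallest constant such that
$$d_{\rm H}(P^k\mu,P^k\nu)\le\eta_k\,d_{\rm H}(\mu,\nu),\qquad d_{\rm TV}(P^k\mu,P^k\nu)\le\eta_k\,d_{\rm TV}(\mu,\nu)$$
for all probability measures $\mu,\nu$ on $\Omega$. Clearly, $\eta_{j+k}\le\eta_j\eta_k$.

**Theorem 7.** *Under (3), in every dimension $n$, the following hold.*

*(i) The proximal operator is a strict contraction, with $\eta_1\le1-\exp(-e^{6\kappa})$.*

*(ii) For all $k\in\mathbb N$,*
$$\eta_k\le2\exp\Big(-\frac{e^{-13\Lambda}}{750}\,\frac{kh}{\beta D^2}\Big). \tag{19}$$

*(iii) Every Csiszár divergence satisfies $D_\Phi(P^k\mu\|P^k\nu)\le\eta_k\,D_\Phi(\mu\|\nu)$.*

*Proof.* *Step 1: Linearization.* Fix a quantizer of mesh $\delta$. By Lemma 2, $RP$ is a $C^1$ self-map of $\mathbb R^N_{>0}$. Its Jacobian at $\boldsymbol\mu=\boldsymbol\mu(\boldsymbol b)$ is $(\boldsymbol{KS})^\top$, where
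$$S_{ij}:=\frac1{\mu_i}\int_{C_i\cap\Omega_j}e^{u_{\boldsymbol b}}\,\mathrm dm.$$
The matrix $\boldsymbol S$ is stochastic, and $\boldsymbol S^\top\boldsymbol\mu=RP\boldsymbol\mu$.

Let $\boldsymbol\mu^l:=(RP)^l\boldsymbol\mu^0$ for a positive probability vector $\boldsymbol\mu^0$, and let $\boldsymbol b^l,\boldsymbol K_l,\boldsymbol S_l$ be the objects associated with $\boldsymbol\mu^{l-1}$. The time reversal
$$\boldsymbol S_l^*:=(\operatorname{diag}\boldsymbol\mu^l)^{-1}\boldsymbol S_l^\top\operatorname{diag}\boldsymbol\mu^{l-1}$$
is stochastic and carries $\boldsymbol\mu^l$ to $\boldsymbol\mu^{l-1}$. Define
$$\boldsymbol\Pi:=\boldsymbol K_1\boldsymbol S_1\cdots\boldsymbol K_k\boldsymbol S_k,\qquad\boldsymbol\Pi^*:=\boldsymbol S_k^*\boldsymbol K_k\cdots\boldsymbol S_1^*\boldsymbol K_1.$$
The Jacobian of $(RP)^k$ is $\boldsymbol\Pi^\top$. By reversibility of the $\boldsymbol K_l$, its Jacobian in logarithmic coordinates is $\boldsymbol\Pi^*$. Neither changes when $\boldsymbol\mu^0$ is rescaled.

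Suppose that both matrices have Dobrushin coefficient at most $\eta$, for all $\boldsymbol\mu^0$ and all small $\delta$. Integrating along arithmetic and geometric interpolations shows that $(RP)^k$ contracts $d_{\rm TV}$ and $d_{\rm H}$, respectively, by the factor $\eta$.

The approximation (7) increases neither distance between probability measures. Both distances are weakly lower semicontinuous, and $(RP)^k\boldsymbol\mu_\delta\to P^k\mu$ by Lemma 1(i). Therefore $\eta_k\le\eta$. For $k=1$, Proposition 6(iii) now proves (i).

*Step 2: Late steps are local.* Let $A:=1/2+6\Lambda$, and fix $l\ge120\kappa$. We claim that for all small $\delta$, $\boldsymbol b^l$ is $A$-local for every $\boldsymbol\mu^0$.

Otherwise, there is a sequence $\delta\downarrow0$ along which some point of a cell lies farther than $A\tau/D$ from the atom of that cell. Along a subsequence, these points converge to $y$, the atoms converge to $x$, and $\boldsymbol\mu^0$ converges to a probability measure $\mu$. Then $|x-y|\ge A\tau/D$.

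By Lemma 1(i), $u_{\boldsymbol b^l}$ converges uniformly to the function $u_l$ of Corollary 5. Thus $y$ minimizes $u_l+c(x,\cdot)$. Moving $y$ slightly toward $x$ shows that
$$|x-y|\le\tau\operatorname{Lip}(u_l)\le(56/120+6\Lambda)\tau/D<A\tau/D,$$
a contradiction.

*Step 3: Mixing.* Let $B=1+25\Lambda/2$ and $\gamma$ be the constants of Proposition 6 for this $A$. Set
$$k_1:=\lceil120\kappa\rceil,\quad k_2:=\lceil2\kappa\rceil,\quad k_3:=\lceil(8B+20)/\gamma\rceil,\quad k_*:=k_1+k_2+k_3.$$
For $k=k_*$ and small $\delta$, each of $\boldsymbol\Pi$ and $\boldsymbol\Pi^*$ contains $k_2+k_3$ factors $\boldsymbol K_l$ with $\boldsymbol b^l$ $A$-local. Follow a row of either product through its factors, together with the corresponding reference vectors $\boldsymbol\mu^l$. By Jensen's inequality, no factor increases the Kullback–Leibler divergence from the reference, or the $L^2$ norm of a density relative to it.

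Let $\mathcal E_j$ be this divergence after the $j$-th local factor. Proposition 6(i) with $\theta=2/(j+1)$ gives
$$\mathcal E_j-B\le\frac{j-1}{j+1}(\mathcal E_{j-1}-B)+\frac{2\kappa}{(j+1)^2}.$$
By induction, $\mathcal E_j\le B+2\kappa/(j+1)$, so $\mathcal E_{k_2}\le B+1$.

At this stage, the density $\phi$ of the row relative to the reference satisfies $\int\phi\log_+\phi\le B+2$. Split the row according to whether $\phi$ exceeds $e^{8(B+2)}$.

- The part above this level has mass at most $1/8$. After centering, its $L^1$ norm is at most $1/4$, and it stays so.
- The remaining part has $L^2$ norm at most $e^{4(B+2)}$. After centering and $k_3$ more local factors, Proposition 6(ii) bounds its norm by $e^{4(B+2)-\gamma k_3/2}\le e^{-2}<1/4$.

Every row of the product is thus within $\ell^1$ distance $1/2$ of the final reference vector. Both Dobrushin coefficients are at most $1/2$, and Step 1 gives $\eta_{k_*}\le1/2$.

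Since $(28+100\Lambda)e^{3/2}\le380e^{\Lambda/2}$, we have $k_*\le505e^{13\Lambda}\kappa$. The bound $\eta_k\le2^{-\lfloor k/k_*\rfloor}$ then gives (19).

*Step 4: Divergences.* Let $a\ge1$. Choose a probability measure $\mu'$ with $\min\{\mu,a\nu\}\le\mu'\le a\nu$. Then $d_{\rm TV}(\mu,\mu')\le E_a(\mu\|\nu)$. Order preservation and homogeneity give $P^k\mu'\le aP^k\nu$. Hence
$$E_a(P^k\mu\|P^k\nu)\le d_{\rm TV}(P^k\mu,P^k\mu')\le\eta_kE_a(\mu\|\nu).$$
The same holds with $\mu$ and $\nu$ exchanged, and (4) proves (iii). ∎

## IV. Examples

### A. Filtering and Inexact Propagation

Consider a filter that alternates $k$ proximal steps with a Bayes update, using any positive bounded likelihoods. A Bayes update is an isometry for $d_{\rm H}$, the observation behind the stability theory for exact filters in [7]. One proximal step brings any two priors within distance $\kappa$, because $\operatorname{osc}u\le\kappa/2$ on $\mathcal U$. After $j$ updates, the two posteriors therefore satisfy
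$$d_{\rm H}\le\kappa\,\eta_k^{\,j-1},\qquad\eta_k<1,$$
for every sequence of measurements.

Next, let $\mathsf d$ be $d_{\rm H}$ or $d_{\rm TV}$, and suppose that probability measures $\hat\mu_k$ satisfy $\mathsf d(\hat\mu_k,P\hat\mu_{k-1})\le\varepsilon$ for all $k$. The triangle inequality and (19) give
$$\sup_k\mathsf d(\hat\mu_k,P^k\hat\mu_0)\le\varepsilon\Big(1+\sum_{j\ge1}\eta_j\Big)\le\varepsilon\,(1+1500e^{13\Lambda}\kappa).$$
Nonexpansiveness alone gives only the growing bound $k\varepsilon$.

### B. A Bistable System

Let $\Omega=[-D/2,D/2]$ and $\psi(x)=\lambda x^2/2$ with $\lambda\le0$. An exponential rate that is uniform in $h$ passes to the flow (1), so it cannot exceed the spectral gap of (1).

Test the gap with the function $4x/D$ truncated to $[-1,1]$. Its variance is at least $1/2$. Comparing with $\{|x|\ge3D/8\}$ gives $m(|x|\le D/4)\le2e^{-5\Lambda/128}$. The gap is therefore at most $64e^{-5\Lambda/128}/(\beta D^2)$. Both the time scale $\beta D^2$ and the exponential dependence on $\Lambda$ in (19) are thus necessary.

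### C. A Fixed Point Cloud

Restrict both the input and the output of (2) to two points at distance $D$, with $\psi=0$ and the discrete entropy. The objective becomes
$$\tfrac12D^2|\varrho_1-\mu_1|+\tau\langle\boldsymbol\varrho,\log\boldsymbol\varrho\rangle.$$
Its minimizer is $\boldsymbol\mu$ itself whenever $|\log(\mu_1/\mu_2)|\le\kappa/2$, so no iterate of this map is a strict contraction. Theorem 7 depends on the output ranging over a continuum. It does not cover the fully discrete algorithm of [1].

## V. Extensions

### A. Unbounded State Space

**Proposition 8.** *Let $\Omega=\mathbb R^n$, let (3) hold, and let $m$ be a probability measure with finite second moment. Then (8) and (10) hold almost everywhere for inputs with bounded density relative to $m$. If $\psi=\lambda|x|^2/2$ with $\lambda>0$, then for all $h,k,p,n$, the constant $z_k$ in (10) cannot be decreased.*

*Proof.* Let $Q_j$ be the operator on the ball of radius $j$, with functions extended by zero. Suppose that $0\le f_j\le M$ are supported in these balls and converge weakly in $L^2(m)$ to $f\ne0$. We claim that $Q_jf_j\to Qf$ weakly.

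Since $Q_j$ fixes constants on its ball, Lemma 1(iii) gives $Q_jf_j\le M$. For uniformly bounded densities, weak convergence in $L^2(m)$ implies convergence in $W$ of the normalized measures. Every competitor in (2) with finite objective is the limit, in $W$ and in free energy, of its normalized restrictions to the balls. By lower semicontinuity of the free energy, every cluster point of $Q_jf_j$ solves (2) after normalization. The minimizer is unique by strict convexity, which proves the claim.

By induction, $Q_j^k$ applied to the restriction of $f$ converges weakly to $Q^kf$. On each fixed ball, (8) and (10) define closed convex sets of tuples in $L^2(m)$. These sets are weakly closed, so both inequalities pass to the limit.

For sharpness, take $f=e^{-a|x|^2/(2\tau)}$ with $a>0$. Let $a_1\in(0,1)$ solve $a_1+h\lambda=(1-a_1)^2(a+h\lambda)$. For $u=\text{const}-a_1|y|^2/(2\tau)$ with a suitable constant, the map $T_u(y)=(1-a_1)y$ sends $e^um$ to $fm$. Inequality (20) of the Appendix then shows that $Qf=e^u$.

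Thus $Q^kf\propto e^{-a_k|y|^2/(2\tau)}$ and $Q^k(f^p)\propto e^{-\tilde a_k|y|^2/(2\tau)}$, where both sequences obey (9). As $a\to\infty$, both $a_k$ and $\tilde a_k$ tend to $z_k$. Suppose that (10) holds with $z$ in place of $z_k$. Taking $y'=py$ and $|y|\to\infty$ gives $(p-1)z\ge p\tilde a_k-a_k$. Letting $a\to\infty$ yields $z\ge z_k$. ∎

Theorem 7 does not extend to this example. The iterates from two distant Dirac masses are distant Gaussians with a common covariance, so $\eta_k=1$, as for the flow itself.

### B. Entropic Regularization

Hölder's inequality also holds for the regularized step of [1], when the input is a cloud with weights $\boldsymbol\varrho>0$ and the output is a PDF on $\Omega$. Let
$$r:=\frac1{1+\beta\epsilon/h},\qquad\Gamma_i(y):=e^{-|y-x_i|^2/(2\epsilon)},\qquad\xi:=e^{-\beta\psi-1},\qquad G_{\boldsymbol a}:=\sum_je^{a_j}\Gamma_j.$$
Replace the sums over output points in [1, Thm. 1] by integrals, and eliminate the second scaling variable. The output is then $\xi^rG_{\boldsymbol a}^{1-r}$, where $\boldsymbol a$ is the fixed point of
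$$\Theta_i(\boldsymbol a):=\log\varrho_i-\log\int_\Omega\Gamma_i\,\xi^rG_{\boldsymbol a}^{-r}\,\mathrm dy.$$

**Proposition 9.** *Under (3), for every $\epsilon>0$, the logarithm of the output at each point is convex in $\log\boldsymbol\varrho$. Equivalently, the regularized step satisfies (8) with $k=1$.*

*Proof.* Since $(1-r)/\epsilon=r\beta/h$, the logarithm of the integrand equals, up to an affine function,
$$-r\beta\Big(\psi(y)+\frac{|y|^2}{2h}\Big)-r\log\sum_j\exp\Big(a_j+\frac{\langle x_j,y\rangle-|x_j|^2/2}{\epsilon}\Big).$$
This is concave in $(\boldsymbol a,y)$. By Prékopa's theorem, each $\Theta_i$ is convex in $(\boldsymbol a,\log\boldsymbol\varrho)$.

The map $\boldsymbol\Theta$ preserves order and satisfies $\boldsymbol\Theta(\boldsymbol a+t\boldsymbol 1)=\boldsymbol\Theta(\boldsymbol a)+rt\boldsymbol 1$. As in [1], it is therefore an $r$-contraction in the maximum norm. Its iterates from $\boldsymbol 0$ are convex in $\log\boldsymbol\varrho$, and so is their limit. Finally, $\log G_{\boldsymbol a}$ is convex and increasing in $\boldsymbol a$. ∎

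## VI. Conclusions

On a bounded convex state space, the unregularized Wasserstein proximal recursion contracts in the cone geometry that [1] used for its inner iteration. It does so between arbitrary solutions, at a rate that is uniform in the dimension and the step-size. It also satisfies Hölder's inequality and a sharp form of Wang's Harnack inequality. The long-time rate (19) has the optimal form, although its numerical constants are not optimized. We do not know whether the double exponential in the one-step ratio can be replaced by a single one.

## Appendix

### Proof of Lemma 1

(ii) For almost every $y\in\mathcal A$, the point $x=T_u(y)$ satisfies
$$u^c(x)=u(y)+c(x,y)>v(y)+c(x,y)\ge v^c(x).$$
So $x\in\mathcal B$, which proves the first claim. If $x\in\mathcal B$ and $y$ minimizes $v+c(x,\cdot)$, then
$$v(y)+c(x,y)=v^c(x)<u^c(x)\le u(y)+c(x,y),$$
so $y\in\mathcal A$.

(i) and (iii). If also $v\in\mathcal U$, the second claim of (ii) gives $\mathcal Mv(\mathcal B)\le\int_{\mathcal A}e^v\,\mathrm dm$. Hence $\mathcal Mu\le\mathcal Mv$ forces $m(\mathcal A)=0$, that is, $u\le v$. In particular, $\mathcal M$ is injective.

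If $u_j\in\mathcal U$ converge uniformly to $u$, then $u\in\mathcal U$ by compactness of $\Omega$. For almost every $y$ and each cluster point $x$ of $T_{u_j}(y)$, the point $y$ minimizes $u+c(x,\cdot)$, so $x=T_u(y)$. Thus $\mathcal M$ is continuous.

Conversely, suppose that $\mathcal Mu_j\to\mu\in\mathcal K$. The masses $\int e^{u_j}\mathrm dm$ converge to a positive limit, so the $u_j$ are bounded and equi-Lipschitz. Each cluster point $u$ satisfies $\mathcal Mu=\mu$. Hence $\mathcal M$ has closed range and a continuous inverse. The range contains all finitely supported measures, by the minimization of $Z-\langle\boldsymbol q,\cdot\rangle$ in the proof of Lemma 2, which does not use the present lemma. So $\mathcal M$ is onto.

Finally, let $\mu=\mathcal Mu$ be a probability measure. Integrating $c(x,y)\ge u^c(x)-u(y)$ against an optimal coupling gives, for every PDF $\varrho$,
$$\frac{W^2(\mu,\varrho)}{2\tau}+D_{\rm KL}(\varrho\|m)\ge\int u^c\,\mathrm d\mu+D_{\rm KL}(\varrho\|e^um). \tag{20}$$
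The coupling induced by $T_u$ gives equality at $\varrho=e^um$. Up to an additive constant, the left side is the objective of (2) divided by $\tau$. Therefore $P\mu=e^um$. General masses follow from $\mathcal M(u+a)=e^a\mathcal Mu$. Part (iii) now follows from the monotonicity of $\mathcal M^{-1}$ shown above. ∎
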